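# A Short Route from Unstable Attractors to a Heteroclinic Cycle in Four Pulse-Coupled Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the transition found by Kirst and Timme in a network of four pulse-coupled oscillators with delay, for their parameter values and every reset strength $c\in[0,1]$. At $c=0$, each of two periodic orbits is surrounded, up to a null set, by the basin of the other. For $c>0$ they are saddles whose basins have measure zero among initial states with no pulse in transit, and each still has arbitrarily close states that converge to the other. These connections extend to a heteroclinic two-cycle exactly when $c\le c_*\approx0.659$ or $c=1$. The proof rests on a linear law for one time lag, bounds on a single scalar during the switch, and the fact that two distinct units cannot merge if $c>0$.

---

An attractor in the sense of Milnor [1] collects a set of initial conditions of positive measure. It need not be stable. If the dynamics collapses an open set onto the stable set of a saddle, the saddle attracts although almost all of its neighbors leave it.

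Pulse-coupled oscillators [2,3] provide such a collapse naturally, because units driven across threshold by the same pulse are reset to the same value. Unstable attractors were found in networks with delay by Timme, Wolf and Geisel [4] and established rigorously by Ashwin and Timme [5]. For this total reset, Broer, Efstathiou and Subramanian [6] proved that they can form cycles. Kirst and Timme [7] exhibited two unstable attractors, each enclosed by the basin of the other, which an invertible partial reset turns into a heteroclinic cycle of non-attracting saddles. Their argument follows three-dimensional sets through a family of return maps. The map near the orbits is written out, while those that carry out the switch are described with the help of a figure.

Here we prove their result without determining these further maps or their domains. During the switch it suffices to bound one scalar, with two cases. The loss of attraction needs no analysis of the switch at all: it follows from comparing two units over one delay interval. We take from [7] the orbits, the invariant subspaces and the local return map, which we rederive. The comparison adapts arguments of Wu and Chen [8] for total reset. No earlier result is used without proof.

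The network consists of $N=4$ units with phases obeying $d\phi_i/dt=1$ and potentials

$$U(\phi_i)=\tfrac1b\ln\!\big(1+(e^b-1)\phi_i\big).\tag{1}$$

A unit with potential $v\ge1$ fires and is reset to potential $c(v-1)$. After a delay $\tau$, its pulse raises the potential of every other unit by $\varepsilon$. Simultaneous pulses are all added before the threshold is tested. As in [7], we fix $b=4.2$, $\varepsilon=0.23$, $\tau=0.02$, and let $c\in[0,1]$.

A state is *quiet* if no pulse is in transit. As in the reduced description of [7], neighborhoods and measure refer to quiet states. Let $\mathcal P_1$ be the section of quiet states with $\max\{\phi_1,\phi_2\}=1$. Writing $s_i$ for the sending and $r_i$ for the reception of the pulse of unit $i$, we show that exactly one periodic orbit $A_1$ through $\mathcal P_1$ has the event sequence

$$(s_1,s_2)(r_1,r_2,s_3,s_4)(r_3,r_4).\tag{2}$$

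It meets $\mathcal P_1$ in a point $a_1$ that depends continuously on $c$. A trajectory converges to $A_1$ if its successive crossings of $\mathcal P_1$ tend to $a_1$. The exchange $(1,2)\leftrightarrow(3,4)$ defines $A_2$, $a_2$ and the other objects with index 2. We prove the following statements, and by symmetry their mirror images.

**(A)** For all $c$, the return map near $a_1$ multiplies $\phi_1-\phi_2$ by a constant $\lambda>1$, and states near $a_1$ with $\phi_1=\phi_2$ converge to $A_1$. In this sense $A_1$ is a saddle.

**(B)** For all $c$, states near $a_1$ with $\phi_1\ne\phi_2$ and $\phi_3=\phi_4$ converge to $A_2$.

**(C)** For $c=0$, all states near $a_1$ with $\phi_1\neq\phi_2$ reach $A_2$ in finite time.

**(D)** For $c>0$, no quiet state with $\phi_1\ne\phi_2$ converges to $A_1$.

**(E)** There is a trajectory tending to $A_1$ in the past and to $A_2$ in the future if and only if $c\le c_*\approx0.659$ or $c=1$.

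Statements (A)–(D) contain the result of [7], where the states in (B) and their images are called the heteroclinic connection. Statement (E) determines when this connection also emanates from $A_1$ in the infinite past.

We first simplify the rules, using that pulses act affinely on the phase for the function (1), cf. [2]. Put $x_i=e^{bU(\phi_i)}=1+(e^b-1)\phi_i$ and rescale time so that $dx_i/dt=1$. The threshold, pulse factor and delay are

$$T=e^b\approx66.686,\qquad q=e^{b\varepsilon}\approx2.6274,\qquad d=(e^b-1)\tau\approx1.3137.$$

A pulse multiplies $x$ by $q$, and a value $x\ge T$ is reset to $\rho=(x/T)^c$. Thus a unit that fires on receiving $k\ge0$ simultaneous pulses has

$$1\le\rho\le q^{kc}.\tag{3}$$

Waiting for one delay and then receiving one or two pulses gives, respectively,

$$g(x)=q(x+d)\approx2.6274\,x+3.4517,\qquad G(x)=qg(x)\approx6.9033\,x+9.0691.\tag{4}$$

We also set $L=T-G(g(1))\approx15.651$ and $\lambda=q^2(2q-1)\approx29.372$, so that $q^3<\lambda<q^4$. All numerical inequalities below follow by substituting these values.

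We now compute one cycle. Points of $\mathcal P_1$ have coordinates $\delta=x_1-x_2$ and $y_i=x_i$ for $i=3,4$. By symmetry we take $\delta\ge0$. Consider the sets

$$\mathcal S_1=\{\delta=0,\ 20\le y_i\le40\},\qquad \mathcal C_1=\{0<\delta<d,\ y_i\ge20,\ g(y_i)+\delta\le T\}.$$

Starting in either set, units 1 and 2 fire at times $0$ and $\delta$. Units 3 and 4 do not fire before $d+\delta$, and both fire then because $G(20)>T$. The values are:

| time | unit 1 | unit 2 | unit $i=3,4$ |
|---|---|---|---|
| $d+\delta$ | $g(1+\delta)$ | $g(1-\delta)+\delta$ | $q(g(y_i)+\delta)$, reset to $\rho_i$ |
| $2d+\delta$ | $X=T-L+q^3\delta$ | $X-\lambda\delta\in(36,52)$ | $g(\rho_i)$ |

If $X<T$, the trajectory returns to $\mathcal P_1$ after a further time $T-X$, with

$$\delta'=\lambda\delta,\qquad y_i'=f_\delta(y_i):=L-q^3\delta+g\Big(\big[q(g(y_i)+\delta)/T\big]^c\Big).\tag{5}$$

Wherever the square bracket is at least 1, we have $0\le\partial_yf_\delta\le cq^3/T<1/3$ and $|\partial_\delta f_\delta|\le q^3$.

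By (3), $f_0$ maps $[20,40]$ into $[L+g(1),L+g(q^2)]\subset(21,38)$. It therefore has a unique fixed point $y^*$, continuous in $c$, and $a_1=(0,y^*,y^*)$ defines $A_1$. Any orbit through $\mathcal P_1$ with sequence (2) obeys the same contraction, so $A_1$ is unique. All of $\mathcal S_1$ converges to $A_1$. For $c=0$ it arrives after one cycle, since $f_0$ is constant.

Define $c_*$ by

$$g\big(L+g(q^{c_*})\big)=T.\tag{6}$$

At the point $\bar y$ with $g(\bar y)=T$ we have $f_0(\bar y)=L+g(q^c)$. Hence $g(y^*)-T$ has the sign of $c-c_*$. For $c<c_*$, the set $\mathcal C_1\cup\mathcal S_1$ thus contains all states near $a_1$ with $\delta\geq0$, and (5) proves (A) in this range.

We turn to the switch. Let $c\in[0,1]$, and let units 3 and 4 be synchronized. We call them *the pair* and denote their value by $y$. Call a moment *regular* if

- unit 1 has just fired, with $\rho_1\le q^2$, and all earlier pulses have arrived;
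- unit 2 has either fired with it, with $\rho_2\le q^2$, or has a value of at least 25;
- the pair is not firing, $y\ge g(1)$, and $g(y)+d\le T$.

Since $g(25)>T$, unit 2 fires with a lag $\sigma\in[0,d]$ behind unit 1. A regular moment with $\sigma=d$, that is, with $25\le x_2\le T-d$, is a *relay*. We claim that *every relay leads to $\mathcal S_2$*, and hence to $A_2$.

Start the clock at a regular moment. The pair does not fire before time $\sigma+d$, when the pulse of unit 2 lifts it to $Z=G(y)+q\sigma\ge T-L+q\sigma$. At that time

$$x_1=g(\rho_1+\sigma)<26,\qquad 1+d\le x_2\le g(\rho_2)<26.\tag{7}$$

The pair fires after waiting for $u=\max\{0,T-Z\}\le L-q\sigma$. Its two pulses arrive one delay later, and units 1 and 2 do not fire in between because $26+L+d<T$. These pulses end the round by lifting units $i=1,2$ to $G(x_i+u)$ and the pair to

$$y'=g(\rho_3),\qquad 1\le\rho_3\le\max\{1,Z/T\}\le q.\tag{8}$$

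Note that $G(9)>T$. Two cases suffice.

(i) *Suppose $y\le6.8$.* Then $u\ge T-g(g(6.8))>7$, so $x_i+u>9$ and units 1 and 2 fire together. The new moment is regular with $\sigma=0$ and $y=g(1)$. In the next round $u=L$, and the pair reaches threshold in a quiet state with $x_i=g(\rho_i)+L\in[20,40]$ for $i=1,2$. This state lies in $\mathcal S_2$.

(ii) *Suppose $\sigma=d$.* Then $x_1\ge g(1+d)>9$, so unit 1 fires at the end of the round. Unit 2 is lifted to at least $G(1+d)>25$, and $y'\le g(q)<10.4$, so the new moment is regular. If $u>0$, then $y'=g(1)<6.8$. If $u=0$, unit 2 is lifted to $G(\rho_2+d)\le G(q+d)<37$, and we have another relay. If in addition $y<10.4$ already held, (8) gives $\rho_3\le g(g(10.4))/T<1.27$ and so $y'<6.8$.

From a relay, case (i) therefore applies after at most two rounds. This proves the claim.

It remains to get from $\mathcal C_1$ to a relay. Let $c\le c_*$. In $\mathcal C_1$, units 3 and 4 are triggered by a single pulse, so (3), (5) and (6) give

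$$f_\delta(y_i)\ge L+g(1)-q^3\delta,\qquad g(f_\delta(y_i))\le T-q^4\delta<T-\lambda\delta.\tag{9}$$

While $\lambda\delta<d$, we have $X<T$ and $f_\delta(y_i)>L+g(1)-d>20$, so the trajectory returns to $\mathcal C_1$. After finitely many cycles $\lambda\delta\ge d$. If $y_3=y_4$, the firing of unit 1 that ends this cycle is a relay. Indeed, if $X\ge T$, the table gives $36<x_2<52$ and $g(1)\le y\le g(q)$. If $X<T$, then $36<x_2=T-\lambda\delta\le T-d$ and $y\geq g(1)$, and (9) gives $g(y)+d\le T$. So all states of $\mathcal C_1$ with $y_3=y_4$ converge to $A_2$, which proves (B) for $c<c_*$.

For the non-invertible reset, $c=0$, every state in $\mathcal C_1$ has $\rho_3=\rho_4=1$. From time $d+\delta$ on, its trajectory coincides with that of $(\delta,y_3,y_3)$. It therefore reaches $\mathcal S_2$, and $A_2$ one cycle later. This is (C). The two orbits have basins of positive measure, and each basin contains a neighborhood of the other orbit except for a hyperplane. They are unstable attractors that enclose each other.

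The conclusion is the same if $A_1$ is perturbed between two events while pulses are in transit. The trajectory then crosses $\mathcal P_1$ near $a_1$. There $\delta$ is a piecewise affine function of the perturbation with nonzero slope in $x_1$, so it vanishes only on a null set.

For the invertible reset, $0<c\le1$, we show that *two units that differ in a quiet state differ in every later quiet state*. The argument works for any $N$ with

$$q^{N-1}(1+d)<T.\tag{10}$$

Here the left side is below 42. We use two observations. First, postponing a pulse increases its effect, since $q(x+t)>qx+t$ for $t>0$. Second, by (3), a unit that fires at time $t$ is afterwards bounded above by a fictitious unit that has value 1 just before $t$, receives the same pulses from time $t$ on, and is never reset.

No unit fires twice within a closed interval of length $d$ (for $c=0$, see [8]). Otherwise consider the earliest such second firing, at a time $t'\in(t,t+d]$ following a firing at $t$. By minimality, at most one pulse from each other unit arrives during $[t,t']$. The two observations bound the value at $t'$ by $q^{N-1}(1+d)$, contradicting (10).

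Now suppose that units $i$ and $j$ differ initially but agree in a later quiet state. Drift, pulses and reset are each injective, so the units cannot come to agree while they fire together and receive equal input. Hence there is a last time $t$ before that state at which only one of them, say $j$, fires, and they must already agree at time $t+d$. Unit $j$ does not fire in $(t,t+d]$, so neither does $i$.

Let $h$ be the value at $t+d$ of a fictitious unit that starts from 1 just before $t$ and receives only the pulses of units other than $i,j$. During $[t,t+d]$, unit $j$ receives at most one additional pulse, from $i$. It arrives strictly before $t+d$, because $i$ did not fire at $t$. Unit $i$ receives an additional pulse exactly at $t+d$. Therefore

$$x_j(t+d)<qh\le x_i(t+d),\tag{11}$$

a contradiction.

Thus (A) implies (D). A trajectory starting with $x_1\ne x_2$ has $\delta\neq0$ at every crossing of $\mathcal P_1$, and the law $\delta'=\lambda\delta$ prevents these crossings from tending to $a_1$. The entire basin of $A_1$ lies in the hyperplane $\phi_1=\phi_2$, so $A_1$ is no longer an attractor.

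To obtain a heteroclinic orbit for $0\le c\le c_*$, fix $\delta_0\in(0,d)$ and put $\delta_n=\lambda^n\delta_0$ for $n\le0$. Iterate (5) from $(\delta_m,20,20)$ and let $m\to-\infty$. The iterates stay in $\mathcal C_1$ by (9). By contraction they converge, uniformly in $c$, to an orbit $(\delta_n,z_n,z_n)$ in $\mathcal C_1$. It satisfies

$$|z_{n+1}-y^*|\le\tfrac13|z_n-y^*|+q^3\delta_n,$$

and summing gives $|z_n-y^*|\le\delta_n$. This orbit tends to $A_1$ in the past and, as shown above, to $A_2$ in the future. With its mirror image it forms a heteroclinic two-cycle. The saddles and the points $z_n$ vary continuously with $c$, while attraction is lost as soon as $c>0$. This completes the proof of the bifurcation, and of (A)–(E) for $c<c_*$.

The same estimates yield perpetual switching for sufficiently small $c>0$, when all reset values are $1+O(c)$. A state in $\mathcal C_1$ with $y_3\ne y_4$ reaches a moment that is a relay except that $y_3-y_4=O(c)$. In the following rounds, units 3 and 4 fire $O(c)$ apart. Units 1 and 2 do not fire before the second of these pulses arrives, since (7) gives $x_i+u\le g(1)+L+O(c)$, and $g(g(1)+L)<61$. The two pulses therefore act as before up to $O(c)$, and leave $y_3,y_4=g(1)+O(c)$. One application of (ii) and one of (i) then end in $\mathcal P_2$ within $O(c)$ of $a_2$. No units have merged, so this point lies in $\mathcal C_2$, up to exchanging 3 and 4, and the argument repeats.

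Finally we treat strong resets, $c\ge c_*$, where units 3 and 4 may fire before the pulse of unit 2 arrives. Since $f_0(27)<L+g(3)<27$, we have $y^*<27$, and it suffices to consider $0<\delta<d$ and $y_i\in[20,27]$. Each of units 3 and 4 fires during $[d,d+\delta]$, and then stays below $q^2(q+2d)+L<T$ until unit 1 fires again. Their pulses arrive after time $d+\delta$, at which $x_1-x_2=(2q-1)\delta$. For small $\delta$ they trigger neither unit, and multiply this difference by $q^2$. So (A), and with it (D), still holds.

For (B), let the pair start from $y$ and fire at $d+\theta$, where $0\le\theta\le\delta$. At time $2d+\theta$, unit 1 and the pair are lifted to

$$X=T-L+q^2[(q-1)\delta+\theta],\qquad Y=g\big(\tilde\rho+(q-1)(\delta-\theta)\big),\tag{12}$$

and unit 2 to $X-\lambda\delta\in(27,52)$. Here $\tilde\rho=\rho_3\le q$ if $\theta=\delta$, and $\tilde\rho=q\max\{1,g(y)/T\}^c$ otherwise. In both cases $1\le\tilde\rho<3$ and $g(1)\le Y<17$. If $X\ge T$, this is a relay. If not, the trajectory returns with $\delta'=\lambda\delta$ and

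$$y'=L+g(\tilde\rho)-q(q-1)^2\delta-q(2q-1)\theta\ \in\ \big[L+g(1)-q^3\delta,\ 27-6.9\,\delta\big].\tag{13}$$

As before, this repeats until a relay occurs or $\delta'\ge d$. The latter is also a relay unless $g(y')+d>T$, which forces $y'>23.5$ and hence $\delta'<15$.

In this remaining case, unit 2 is lifted above $g(T-15)>2T$ at time $d$, so $1.5<2^c<\rho_2\le q$. The pair fires at $d+\theta$ with $0\le\theta<d$. At time $2d+\theta$, (12) holds with $\delta$ replaced by $d$, giving $T-1<X<2T$ and $10<Y<17$. Unit 2 has $G(\rho_2+\theta)\in(19,37)$. So unit 1 fires within one time unit, with

$$\rho_1<2,\qquad 19<x_2<38,\qquad 10<y<\min\{18,\,x_2-2\}.$$

Unit 2 follows with lag $\sigma=d+\max\{0,T-g(x_2)\}<15$. Since $g(y)+\sigma\le\max\{g(18)+d,\ T+d-2q\}<T<G(10)$, the pair fires exactly when the pulse of unit 2 arrives. Then $9<x_1=g(\rho_1+\sigma)<49$ and $1+d\le x_2\le q+d$. As in (ii), a relay occurs one delay later. This proves (B) for all $c$.

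For (E), let $c>c_*$, so that $g(y^*)>T$. Near $a_1$ and for $\delta>0$, the first pulse triggers both units 3 and 4, and (13) becomes

$$y_i'=L+g\big(q^{1-c}[G(y_i)/T]^c\big)-q(q-1)^2\delta.\tag{14}$$

If $c=1$, this map is affine and preserves the line $y_3=y_4=y^*-q(q-1)^2\delta/(\lambda-q^3/T)$. By (B), the line carries a heteroclinic orbit. If $c<1$, the right side of (14) tends to a value strictly above $f_0(y^*)=y^*$ as the state tends to $a_1$. Successive crossings with $\delta\ne0$ therefore cannot tend to $a_1$ in the past, while nearby crossings with $\delta=0$ lie in $\mathcal S_1$ and converge to $A_1$. No heteroclinic orbit exists, and (E) follows.

In summary, the transition of [7] comes down to three elementary facts. The lag within the leading pair grows by a fixed factor. Once unit 1 triggers unit 2 in a relay, the other pair takes the lead within a few rounds. Distinct units merge only if the reset is total. The proof also shows that the local event sequence used in [7] describes a full neighborhood of the orbit only for $c<c_*$, and that for $c_*<c<1$ the connection survives only in the sense of (B).

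We used only finitely many strict inequalities among $q$, $d$ and $T$. The results therefore persist for nearby $b$, $\varepsilon$ and $\tau$, with $\lambda$ and $c_*$ adjusted accordingly. We have not addressed other rise functions, the measured switching times, or the heteroclinic structure of larger networks, which are reported in [7] without proof. One part of the transition does extend to every network satisfying (10): for $0<c\le1$, only a null set of quiet initial states ever forms an exactly synchronized cluster.

---

[1] J. Milnor, Commun. Math. Phys. **99**, 177 (1985).

[2] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[3] U. Ernst, K. Pawelzik, and T. Geisel, Phys. Rev. Lett. **74**, 1570 (1995); Phys. Rev. E **57**, 2150 (1998).

[4] M. Timme, F. Wolf, and T. Geisel, Phys. Rev. Lett. **89**, 154105 (2002).

[5] P. Ashwin and M. Timme, Nonlinearity **18**, 2035 (2005).

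[6] H. Broer, K. Efstathiou, and E. Subramanian, Nonlinearity **21**, 1385 (2008).

[7] C. Kirst and M. Timme, Phys. Rev. E **78**, 065201 (2008); arXiv:0709.3432.

[8] W. Wu and T. Chen, Nonlinearity **20**, 789 (2007); arXiv:0810.4798, Theorem 1 and Property 1.
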